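\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{claim}{Claim}

\newcommand{\ind}{\mathrm{ind}}
\newcommand{\harp}{\upharpoonright}
\newcommand{\pl}{\mathrm{PL}}
\newcommand{\pdeep}{\text{-deep}_{\mathrm{PL}}}
\newcommand{\cp}{\mathrm{P}}
\newcommand{\dt}{\mathrm{DTIME}}
\newcommand{\cexp}{\mathrm{EXP}}
\newcommand{\ce}{\mathrm{E}}
\newcommand{\low}[2]{\mathrm{Low}(#1,#2)}

\begin{document}

\title{A Simple Construction of Polylog Deep Sets that are Low for $\ce$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moser proved that for every $\epsilon>0$ some set $A$ with $\ce^A\subseteq\cexp$ is polylog deep with magnitude $\log^{1/(1+\epsilon)}n$. We give a short proof of this theorem, based on two counting arguments and with no use of symmetry of information. The proof yields more: for each fixed $c$ there is a set $A$ with $\ce^A=\ce$ that is polylog deep with magnitude $c\log n$. This answers Moser's question whether a polylog deep set can be low for $\ce$. Changing one parameter gives, for each fixed $k$, a set $A$ with $\ce^A\subseteq\cexp$ and depth magnitude $\log^k n$.

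\smallskip\noindent
Keywords: logical depth; time bounded Kolmogorov complexity; lowness.
\end{abstract}

\section{Introduction}

Logical depth, due to Bennett \cite{bennett}, singles out the sequences whose regularities take a long time to exploit. The prefixes of a deep sequence have shorter descriptions when more decoding time is allowed, and the number of bits saved is the magnitude of the depth. The halting problem is deep, but a deep set need not be a powerful oracle: Moser and Stephan \cite{ms} obtained a low deep set, and Downey, McInerney and Ng \cite{dmn} obtained one that is also recursively enumerable.

Complexity theoretic forms of depth were proposed in \cite{afmv,dm,moser13}. We work with the polylog depth of Moser \cite{moser}, which compares polylogarithmic with quasipolynomial decoding time. The main theorem of \cite{moser} says that here too a deep set can be a weak oracle: for every $\epsilon>0$, some set $A$ with $\ce^A\subseteq\cexp$ has depth magnitude $\log^{1/(1+\epsilon)}n$. That paper ends by asking whether a polylog deep set can be low for $\ce$, that is, satisfy $\ce^A=\ce$.\footnote{The abstract of an early arXiv version of \cite{moser} speaks of sets low for $\ce$, but the theorem proved there also has the conclusion $\ce^A\subseteq\cexp$.}

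The only earlier proof we know is Moser's. It builds on the construction by Book, Orponen, Russo and Watanabe \cite{borw} of a set in $\ce-\cp$ that is low for $\ce$. Incompressible strings are placed in the set at lengths governed by a subdivided tower of subexponential functions. For lowness, one bounds the number of positive oracle answers and deduces that long queries are compressible, hence outside the set. For depth, the incompressible string gains fewer than $\log n$ bits on a prefix of length $n$, which can be less than the cost of describing $n$. This cost must therefore be cancelled between the two complexities, which is done with time bounded symmetry of information.

We replace this by a construction that treats all large lengths alike. At length $m$ we first run oracle machines on short inputs, and pick $\ell$ strings of length $m$ that none of them queries. We then add to the set a subset of these strings that no fast program shorter than $\ell$ describes. The first step preserves the computations and so gives lowness. The second gives $\ell$ bits of complexity. Since the first step leaves the choice of the subset completely free, we can take $\ell$ to be a large multiple of $m$ and pay for the description of $n$ in full. The tower, the compression of queries and symmetry of information all disappear. For each fixed $c$ we obtain a set that is low for $\ce$ and has depth magnitude $c\log n$, which implies Moser's theorem and answers his question.

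The ingredients are classical. Preserving a computation by adding only strings that it does not query is the restraint method of computability theory \cite{soare}, and is used with a count of the queries by Baker, Gill and Solovay \cite{bgs}. Obtaining lowness for $\ce$ by arranging that all long queries have negative answers is the idea of \cite{borw}. Diagonalising against all short descriptions is familiar from the nonuniform lower bounds of Kannan \cite{kannan} and of Homer and Mocas \cite{hm}. That a sufficiently complex set in $\cexp$ is deep was noted in \cite[Section 3]{moser}. Our contribution is to carry out the restraint and the diagonalisation together, one length at a time. The proofs below use no result from these papers.

\section{Preliminaries}

We write $\log n$ for $\lfloor\log_2 n\rfloor$. Binary strings are listed as $s_0,s_1,\ldots$, by length and then lexicographically, and $\ind(s_i)=i$. Thus the strings of length $m$ have indices $2^m-1,\ldots,2^{m+1}-2$. For a set of strings $A$, let $A\harp n$ be the $n$-bit string whose bit $i$, for $0\le i<n$, is $1$ iff $s_i\in A$. Let
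\[
A_m=\{x\in A:\ |x|<m\}.
\]

As usual $\ce=\bigcup_a\dt(2^{an})$ and $\cexp=\bigcup_a\dt(2^{n^a})$. In the relativised class $\ce^A$, the length of a query is limited only by the running time. Let $M_0,M_1,\ldots$ be a standard list of the deterministic oracle machines. Given the oracle answers, $T$ steps of $M_e$ on input $x$ can be simulated in time polynomial in $e+|x|+T$.

The time bounds for descriptions come from the families $\pl=\{k\log^k n:\ k\geq1\}$ and $2^{\pl}=\{2^t:\ t\in\pl\}$. As in \cite{abkmr,moser}, a fixed universal machine $U$ accesses its program $p$ as an oracle. It simulates any other such machine with a constant increase in program length and a polynomial slowdown. For a string $x=x[0]\cdots x[n-1]$, put $x[n]=\bot$. We call $p$ a \emph{$t$-program} for $x$ if, for all $i\le n$ and $b\in\{0,1,\bot\}$, the computation $U^p(i,b)$ halts within $t(n)$ steps, and accepts exactly when $x[i]=b$. The least length of a $t$-program for $x$ is denoted $C^t(x)$.

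\section{Polylog depth}

\begin{definition}[Moser \cite{moser}]
A set $A$ is $h\pdeep$ if for each $t\in\pl$ there is $t'\in2^{\pl}$ such that
\[
C^t(A\harp n)-C^{t'}(A\harp n)\geq h(n)
\]
for all sufficiently large $n$.
\end{definition}

For the second term we need only the obvious upper bound.

\begin{lemma}\label{l.upper}
If $A\in\cexp$, then there is $t'\in2^{\pl}$ such that $C^{t'}(A\harp n)\leq2\log n+O(1)$ for all sufficiently large $n$.
\end{lemma}

\begin{proof}
The program consists of fixed instructions and a self-delimiting code for $n$ of length $2\log n+O(1)$. On input $(i,b)$ with $i\geq n$, it accepts iff $b=\bot$. If $i<n$, it decides whether $s_i\in A$ and compares the answer with $b$. Since then $|s_i|\leq\log n$, the running time is at most $2^{(\log n)^{O(1)}}$.
\end{proof}

\section{Lowness and Depth}

\begin{definition}[\cite{borw,moser}]
A set $A$ is low for $\ce$ if $\ce^A=\ce$. It is in $\low{\ce}{\cexp}$ if $\ce^A\subseteq\cexp$.
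\end{definition}

We now build a set that is both low and deep. At each length we write a pattern that is hard to describe, in positions that the oracle machines have not looked at.

\begin{theorem}\label{t.main}
For every integer $c\geq1$, there is a set that is low for $\ce$ and $c\log n\pdeep$.
\end{theorem}

\begin{proof}
Let $\ell(m)=(c+3)m$, and fix $m_0$ such that
\begin{equation}\label{e.room}
m2^{2m/3+1}+\ell(m)\leq2^m\qquad\text{for all }m\geq m_0.
\end{equation}
The set $A$ has no strings shorter than $m_0$. At stage $m=m_0,m_0+1,\ldots$ the set $A_m$ is known, and we determine $A\cap\{0,1\}^m$ in two steps.

\begin{enumerate}
\item For every $e<m$ and every $x$ with $|x|\leq m/3$, run $M_e^{A_m}(x)$ for $\lfloor2^{m/3}\rfloor$ steps. Together these runs make at most $m\cdot2^{m/3+1}\cdot2^{m/3}$ queries. By \eqref{e.room}, at least $\ell(m)$ strings of length $m$ are queried by none of them. Let $F_m$ consist of the first $\ell(m)$ such strings.

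\item For a program $p$, let
\[
D_m(p)=\{y\in F_m:\ U^p(\ind(y),1)\text{ accepts within }2^m\text{ steps}\}.
\]
The set $F_m$ has $2^{\ell(m)}$ subsets, while only $2^{\ell(m)}-1$ programs are shorter than $\ell(m)$. Let $A\cap\{0,1\}^m$ be the lexicographically first subset of $F_m$ that differs from $D_m(p)$ for all $p$ with $|p|<\ell(m)$.
\end{enumerate}

\begin{claim}\label{c.time}
The list of elements of $A_m$ can be computed in time $2^{O(m)}$. In particular $A\in\ce$.
\end{claim}

Stage $j$ performs $2^{O(j+\ell(j))}$ simulations of at most $2^j$ steps each, answering queries from the list $A_j$ or from the program $p$. It then compares $2^{\ell(j)}$ subsets of $F_j$ with fewer than $2^{\ell(j)}$ sets $D_j(p)$. Hence the stages $j<m$ take total time $2^{O(m+\ell(m))}$, which is $2^{O(m)}$.

\begin{claim}\label{c.low}
$A$ is low for $\ce$.
\end{claim}

Let $L\in\ce^A$. Choose $e$ and an integer $a\geq1$ such that $M_e^A$ decides $L$, and halts within $T=2^{a|x|}$ steps on every sufficiently long input $x$. Take such an $x$, long enough that $m=3a|x|$ exceeds $e$ and $m_0$.

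For every $j\geq m$ we have $e<j$, $|x|\leq j/3$ and $T\leq2^{j/3}$. So the first $T$ steps of $M_e^{A_j}(x)$ are run at stage $j$, and they query no element of $F_j$. Since $A_{j+1}-A_j\subseteq F_j$, these $T$ steps are the same with oracle $A_{j+1}$ as with oracle $A_j$. By induction they are the same for all the oracles $A_j$ with $j\geq m$. Taking $j$ larger than the length of every query made by $M_e^A(x)$, we conclude that
\begin{equation}\label{e.same}
M_e^A(x)\text{ and }M_e^{A_{3a|x|}}(x)\text{ are the same computation.}
\end{equation}
To decide whether $x\in L$, compute the list $A_{3a|x|}$ and simulate $T$ steps of $M_e$ on $x$ with this list as the oracle. By Claim \ref{c.time} this takes time $2^{O(|x|)}$, so $L\in\ce$.

\begin{claim}\label{c.deep}
$A$ is $c\log n\pdeep$.
\end{claim}

Let $t\in\pl$ and put $m=(\log n)-1$, so that $2^{m+1}\leq n<2^{m+2}$. Every string of length $m$ has index less than $n$. For large $n$ we also have $m\geq m_0$ and $t(n)\leq n/4<2^m$. Therefore any $t$-program $p$ for $A\harp n$ satisfies
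\[
D_m(p)=A\cap F_m=A\cap\{0,1\}^m,
\]
and step 2 forces $|p|\geq\ell(m)$. With $t'$ from Lemma \ref{l.upper}, we get for all large $n$
\begin{equation}\label{e.depth}
C^t(A\harp n)-C^{t'}(A\harp n)\geq\ell\big((\log n)-1\big)-2\log n-O(1).
\end{equation}
The right side is $(c+1)\log n-O(1)$, which is at least $c\log n$ for large $n$. This proves the claim and the theorem.
\end{proof}

The main theorem of \cite{moser} follows, with a single set serving for all $\epsilon$.

\begin{corollary}[Moser \cite{moser}]
Let $\epsilon>0$. Then $\low{\ce}{\cexp}$ contains a $\log^{1/(1+\epsilon)}n\pdeep$ set.
\end{corollary}

\begin{proof}
Take $c=1$ in Theorem \ref{t.main}. We have $\ce\subseteq\cexp$, and $\log^{1/(1+\epsilon)}n\leq\log n$ for $n\geq2$.
\end{proof}

If only membership in $\low{\ce}{\cexp}$ is required, the same construction gives larger magnitudes.

\begin{theorem}\label{t.exp}
For every integer $k\geq1$, $\low{\ce}{\cexp}$ contains a $\log^k n\pdeep$ set.
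\end{theorem}

\begin{proof}
Run the construction with $\ell(m)=m^{k+1}$, choosing $m_0$ again to satisfy \eqref{e.room}. The time bound $2^{O(m+\ell(m))}$ for computing $A_m$ becomes $2^{O(m^{k+1})}$, so $A\in\cexp$ and Lemma \ref{l.upper} applies. The proofs of \eqref{e.same} and \eqref{e.depth} are unchanged. By \eqref{e.same}, every set in $\ce^A$ is decidable in time $2^{O(n^{k+1})}$. The right side of \eqref{e.depth} is now $((\log n)-1)^{k+1}-2\log n-O(1)$, which is at least $\log^k n$ for large $n$.
\end{proof}

\section{Discussion}

The sets in Theorems \ref{t.main} and \ref{t.exp} depend on $c$ and on $k$, and removing this dependence would prove nonuniform lower bounds. Indeed, if $A\in\low{\ce}{\cexp}$, then $A'=\{x10^j:\ x\in A,\ j\geq0\}$ lies in $\ce^A\subseteq\cexp$. If $A'\in\cp/\mathrm{poly}$, then $n$ together with the advice for $A'$ at length $(\log n)+1$ gives a $t$-program for $A\harp n$ of polylogarithmic length, for some $t\in\pl$. So one set satisfying Theorem \ref{t.exp} for all $k$ would imply $\cexp\not\subseteq\cp/\mathrm{poly}$. In the same way, one set satisfying Theorem \ref{t.main} for all $c$ would imply $\ce\not\subseteq\cp/O(n)$.

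\begin{thebibliography}{99}

\bibitem{abkmr}
E. Allender, H. Buhrman, M. Kouck\'y, D. van Melkebeek and D. Ronneburger.
Power from random strings.
\emph{SIAM J. Comput.}, 35(6):1467--1493, 2006.

\bibitem{afmv}
L. Antunes, L. Fortnow, D. van Melkebeek and N. V. Vinodchandran.
Computational depth: concept and applications.
\emph{Theoret. Comput. Sci.}, 354:391--404, 2006.

\bibitem{bgs}
T. Baker, J. Gill and R. Solovay.
Relativizations of the P =? NP question.
\emph{SIAM J. Comput.}, 4(4):431--442, 1975.

\bibitem{bennett}
C. H. Bennett.
Logical depth and physical complexity.
In \emph{The Universal Turing Machine: A Half-Century Survey}, pages 227--257. Oxford University Press, 1988.

\bibitem{borw}
R. V. Book, P. Orponen, D. A. Russo and O. Watanabe.
Lowness properties of sets in the exponential-time hierarchy.
\emph{SIAM J. Comput.}, 17(3):504--516, 1988.

\bibitem{dm}
D. Doty and P. Moser.
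Feasible depth.
In \emph{Computability in Europe (CiE 2007)}. Springer, 2007. arXiv:cs/0701123.

\bibitem{dmn}
R. Downey, M. McInerney and K. M. Ng.
Lowness and logical depth.
\emph{Theoret. Comput. Sci.}, 702:23--33, 2017.

\bibitem{hm}
S. Homer and S. Mocas.
Nonuniform lower bounds for exponential time classes.
In \emph{Mathematical Foundations of Computer Science (MFCS 1995)}, LNCS 969, pages 159--168. Springer, 1995.

\bibitem{kannan}
R. Kannan.
Circuit-size lower bounds and non-reducibility to sparse sets.
\emph{Information and Control}, 55:40--56, 1982.

\bibitem{moser13}
P. Moser.
On the polynomial depth of various sets of random strings.
\emph{Theoret. Comput. Sci.}, 477:96--108, 2013.

\bibitem{moser}
P. Moser.
Polylog depth, highness and lowness for E.
\emph{Information and Computation}, 271:104483, 2020. arXiv:1602.03332.

\bibitem{ms}
P. Moser and F. Stephan.
Depth, highness and DNR degrees.
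\emph{Discrete Math. Theor. Comput. Sci.}, 19(4), 2017. arXiv:1511.05027.

\bibitem{soare}
R. I. Soare.
\emph{Recursively Enumerable Sets and Degrees}.
Springer, 1987.

\end{thebibliography}

\end{document}
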